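\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\X{\mathcal{X}}
\def\T{\mathcal{T}}
\def\fs{\F_{\rm fs}}
\def\comp{\F_{\rm comp}}
\def\rk{\operatorname{rk}}
\def\done{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Unpredictability under Repeated Summation of Digits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Macleod, Pokrovskii and Rachinskii compared the unpredictability of a binary sequence with that of the sequences obtained by adding two digits out of every three. We ask what happens when these summations are repeated. For every totally ergodic process of positive entropy, and every order of the summations, the unpredictability increases to that of a fair coin. No mixing is required. The increase can be delayed for any number of steps, and the statement is false if all three digits are added. For individual sequences we obtain a limit law which holds for finite state predictors and fails for computable ones.
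\end{abstract}

{\bf Mathematical Subject Classification:} 37A35, 60G25, 68Q30, 94A17.

\section{Introduction}

Can a sequence be made as hard to predict as a fair coin just by adding its own digits together? Cut a sequence into triples,
\[
000\ 001\ 000\ 010\ 000\ 000\ 100\ 001\ 000\ldots,
\]
replace each triple by the sum mod 2 of its last two digits,
\[
010\ 100\ 010\ldots,
\]
do the same again to obtain $101\ldots$, and continue. For tosses of a biased coin, each step squares the bias. When the digits are dependent, the sums may cancel. Repeated addition is known to produce randomness in three other settings:

\begin{enumerate}
\item Convolutions. Lindenstrauss, Meiri and Peres \cite{LMP} showed that sums of many ergodic processes, viewed as points of the circle and with entropies bounded below, approach full entropy. The summands must be independent, or form a joining of full entropy.

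\item Polar codes. Ar\i kan's transform \cite{A} drives conditional entropies to 0 or 1. \c{S}a\c{s}o\u{g}lu and Tal \cite{ST} extended this from independent digits to $\psi$-mixing processes with a finite initial mixing coefficient, and gave a periodic counterexample.

\item Linear cellular automata. Under a hypothesis called harmonic mixing, their iterates converge weakly to the fair coin along times of density one \cite{PY,HST}. Here the entropy cannot increase.
\end{enumerate}

Our summands all come from one sequence, and we want to assume no mixing. We use the measure of unpredictability studied by Macleod, Pokrovskii and Rachinskii \cite{MPR}; for finite state automata it is that of Feder, Merhav and Gutman \cite{FMG}. A \emph{predictor} is a map $f$ of binary sequences $a=a_0a_1\ldots$ such that $(fa)_i$ depends only on $a_0,\ldots,a_{i-1}$.

\begin{definition}
Let the class $\F$ be the union of finite sets of predictors $\F_1\subset\F_2\subset\cdots$. The unpredictability of $a$ is
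\[
I(a;\F)=\lim_{m\to\infty}\limsup_{n\to\infty}\min_{f\in\F_m}\frac1n\sum_{i=0}^{n-1}(fa)_i\oplus a_i .
\]
The unpredictability $I(X)$ of a stationary binary process $X=(X_n)_{n\in\Z}$ is the least probability of error in guessing $X_0$ from $X_{-1},X_{-2},\ldots$
\end{definition}

The two quantities agree on almost every realisation of an ergodic process, provided that $\F$ contains the finite state automata. Also, $I(X)>0$ exactly when $X$ has positive entropy.

The operations of \cite{MPR} are three extractions and two summations:
\begin{equation}\label{ops}
\begin{gathered}
(P^0a)_i=a_{3i},\qquad (P^1a)_i=a_{3i+2},\qquad (P^2a)_i=a_{3i+1},\\
(S^1a)_i=a_{3i}\oplus a_{3i+2},\qquad (S^2a)_i=a_{3i+1}\oplus a_{3i+2}.
\end{gathered}
\end{equation}
The main theorem there concerns one step, for any class satisfying certain axioms. If $I(a;\F)>0$ and $\gamma>0$, then one of the five operations raises the unpredictability by at least $\gamma$, or some predictor selects a subsequence of unpredictability at least $1/2-4\gamma/I(a;\F)$. The operation, or the selecting predictor, depends on $a$.

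We ask instead what happens when the operations are fixed in advance and repeated for ever. We have not found this question in the literature. Our central result, Theorem \ref{t:main}, implies that a totally ergodic process has only two possible behaviours. Either:
\begin{enumerate}
\item It is perfectly predictable, or
\item Every infinite succession of the summations $S^1,S^2$ drives its unpredictability up to $1/2$.
\end{enumerate}
This does not come from accumulating a guaranteed gain, because any given number of initial steps may gain nothing. It also depends on the particular form of \eqref{ops}: the sum of all three digits does not have this property.

The proof has two stages. An entropy argument shows that, in the limit, every digit is either certain or fair. Here we follow Ar\i kan's general plan of showing that a convergent quantity has an extreme limit. There remains the possibility that certain digits are always added to certain digits. The corresponding obstacle for polar codes was identified in \cite{ST}, and excluded there by mixing. We exclude it by a rank inequality over a finite field.

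Finally we return to individual sequences. We find a limit law on which the two principal predictor classes of \cite{MPR}, automata and Turing machines, disagree.

\section{Itineraries of operations}

Throughout, $X_n=X_0\circ T^n$, where $T$ is an invertible transformation preserving a probability $\P$. Null sets are ignored. For $J\subset\Z$ let $\X_J$ be the $\sigma$-field generated by $X_J=(X_n)_{n\in J}$. The tail $\T=\bigcap_n\X_{\le -n}$ is invariant under $T$. Entropies are in bits, and we put
\[
H_n=H(X_{[0,n)}),\qquad h=h(X)=H(X_0\mid\X_{<0}).
\]
We use the standard facts that $H_n/n\to h$, that $H(X_{[0,n)}\mid\X_{<0})=nh$, and that $h(X)\ge 2I(X)$. The last holds because the entropy of a coin with probability $p$ is at least $2\min\{p,1-p\}$.

\begin{definition}
An itinerary is a sequence $O_0,O_1,\ldots$ of operations from \eqref{ops}. We write $U_k=O_{k-1}\cdots O_0$, with $U_0$ the identity. The lag $\ell_k$ is $0$ if $O_k$ is an extraction, $1$ if $O_k=S^2$, and $2$ if $O_k=S^1$.
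\end{definition}

Let polynomials mod 2 act on sequences by $(xX)_n=X_{n-1}$. Put $R_0=1$, $R_1=1+x$, $R_2=1+x^2$, and
\[
Q_k(x)=\prod_{j<k}R_{\ell_j}(x^{3^j}),\qquad B^k=Q_kX,\qquad L_k=\ell_k3^k .
\]
The degree of $Q_k$ is $s_k=L_0+\cdots+L_{k-1}<3^k$. Thus $B^k_n$ is the sum of $X_n$ and some of the $s_k$ preceding digits. If $\ell_k>0$, then $B^{k+1}_n=B^k_n\oplus B^k_{n-L_k}$. By induction there are offsets $r_k$, with $s_k\le r_k<3^k$, such that
\begin{equation}\label{stream}
(U_kX)_i=B^k_{3^ki+r_k}.
\end{equation}

Since a summation omits one digit of each triple, it sometimes adds blocks which are separated by a large gap.

\begin{definition}
A level $k\ge1$ is open if $\ell_k=2$, or if $\ell_k=1$ and $\ell_{k-1}\le1$.
\end{definition}

An itinerary with infinitely many summations has infinitely many open levels. At an open level,
\begin{equation}\label{gap}
L_k\ge s_k+3^{k-1}.
\end{equation}

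We now describe the best prediction at level $k$. Define
\[
\G_k=\sigma\bigl(B^k_{-3^ki}:i\ge1\bigr),\qquad
m_k=\E\bigl[(-1)^{B^k_0}\mid\G_k\bigr],\qquad \beta_k=|m_k|.
\]
Let the guess $g_k$ be $1$ if $m_k<0$ and $0$ otherwise, and let $\xi_k=B^k_0\oplus g_k$ be its error. By \eqref{stream} and stationarity,
\[
I_k:=I(U_kX)=\P[\xi_k=1]=\tfrac12(1-\E\beta_k).
\]

\begin{lemma}\label{l:mono}
The sequence $I_k$ is non-decreasing, and $\beta_k$ converges almost surely to a $\T$-measurable limit $\beta$. On $\{\beta>0\}$ the sequence $\xi_k$ is eventually constant. On $\{\beta=1\}$ we have $\beta_k=1$ and $\xi_k=0$ for every $k$.
\end{lemma}

Proof: We have $\G_{k+1}\subset\G_k\subset\X_{\le-3^k}$, and $B^{k+1}_0\oplus B^k_0$ is $\G_k$-measurable. Hence $\beta_{k+1}\le\E[\beta_k\mid\G_{k+1}]$. So $\beta_k$ is a bounded reversed submartingale, and it converges to a limit which is measurable with respect to every $\G_k$.

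The event $\{\xi_{k+1}\ne\xi_k\}$ belongs to $\G_k$, and $\P[\xi_k=1\mid\G_k]=(1-\beta_k)/2$. Therefore
\[
I_{k+1}-I_k=\E\bigl[\beta_k1_{\{\xi_{k+1}\ne\xi_k\}}\bigr]\ge0 .
\]
Summing over $k$ shows that $\sum_k\beta_k1_{\{\xi_{k+1}\ne\xi_k\}}$ is almost surely finite. Where $\beta>0$, this permits only finitely many changes of $\xi_k$.

Finally, $\E[\beta_k1_{\{\beta=1\}}]$ is non-increasing in $k$ and tends to $\P[\beta=1]$. As $\beta_k\le1$, it follows that $\beta_k=1$, and so $\xi_k=0$, on $\{\beta=1\}$. \done

We will twice \emph{restart at level $j$}. This means replacing $X$ by $(B^j_{3^ji})_{i\in\Z}$, which has the law of $U_jX$, replacing $T$ by $T^{3^j}$, and deleting $O_0,\ldots,O_{j-1}$. Apart from renumbering, this leaves $\G_k$, $\beta_k$, $\xi_k$ and $T^{L_k}$ unchanged for $k\ge j$, and preserves the open levels $k>j$. In particular it preserves $\beta$.

\section{Examples of processes which resist summation}\label{s:ex}

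Four examples show how much can be expected. Let $0<p<1/2$, and let $\zeta_n$ be independent digits with $\P[\zeta_n=1]=p$.

\begin{enumerate}
\item \emph{Long delays.} Fix an itinerary and a level $K$. Let $X$ be the stationary Markov chain of order $s_K$ given by the recursion $(Q_KX)_n=\zeta_n$, with $\zeta_n$ independent of $\X_{<n}$. Its transition probabilities are $p$ and $1-p$, so it is mixing and $I_0=p$. Since $B^K=\zeta$, also $I_K=p$. Hence $I_0=I_1=\cdots=I_K$. There can be no uniform rate of convergence.

\item \emph{Adding all three digits.} Let $X_n=\zeta_n\oplus\zeta_{n+1}$. This process is mixing and has $p\le I(X)\le2p(1-p)<1/2$. The sums $X_{3i}\oplus X_{3i+1}\oplus X_{3i+2}=\zeta_{3i}\oplus\zeta_{3i+3}$ have the same law as $X$.

\item \emph{Periods two and three.} Choose a residue class mod $q$ uniformly, and put independent fair digits on it and zeros elsewhere. For $q=2$ the shift $T^3$ is ergodic, but $S^1$ preserves the law, whose unpredictability is $1/4$. For $q=3$ the shift $T^2$ is ergodic. One summation gives the zero sequence with probability $1/3$ and a fair coin otherwise, and the unpredictability stays at $1/3$ under further summations.

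\item \emph{Rare summations.} Let $\theta=\sum_{j\ge1}3^{-j!}$, an irrational number, and let $z$ be uniform on the unit interval. Put independent fair digits at those $n$ for which $z+n\theta$ mod 1 lies in $[0,1/2)$, and zeros elsewhere. This process is totally ergodic and has positive entropy. Choose infinitely many levels $k$ for which the distances from $3^k\theta$ to $\Z$ add up to less than $1/8$. Apply $S^2$ at these levels and $P^0$ at all others. Then $B^k_0=0$ unless $z$ is within $1/8$ of $[0,1/2)$ mod 1. Hence $I_k\le3/8$ for all $k$.
\end{enumerate}

\section{Unpredictability of repeated sums}

For itineraries made of summations, it is enough to exclude the two periods in the third example.

\begin{theorem}\label{t:main}
Let $X$ be a stationary binary process for which $T^6$ is ergodic and $I(X)>0$. Then, for every sequence $\nu_1,\nu_2,\ldots$ in $\{1,2\}$,
\[
I(S^{\nu_k}\cdots S^{\nu_1}X)\longrightarrow\frac12
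\]
monotonically as $k\to\infty$. In particular, the entropy tends to one bit per digit.
\end{theorem}

For instance, take $\nu_k=2$ throughout. The theorem then implies that the parity of the $X_n$, over those $0\le n<3^k$ which have no ternary digit 2, is asymptotically unbiased.

We first prove a result which needs no ergodicity and allows all five operations.

\begin{theorem}\label{t:polar}
Let $X$ be any stationary binary process, and let the itinerary contain infinitely many summations. Then $\beta=1_D$ for an event $D\in\T$, so that $I_k\to(1-\P[D])/2$. Moreover,
\begin{equation}\label{rigid}
\P[D\,\triangle\,T^{L_k}D]\to0\quad\mbox{as $k\to\infty$ through open levels.}
\end{equation}
Consequently $I_k\to1/2$ in each of the following cases:
\begin{itemize}
\item $T$ is mixing and $I(X)>0$;
\item $0<\P[X_0=1\mid\X_{<0}]<1$ almost surely.
\end{itemize}
\end{theorem}

The remote past and remote future together may determine the present, even at positive entropy \cite{OW}. The next lemma shows that this cannot happen with a future window whose length is comparable to its distance.

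\begin{lemma}\label{l:window}
As $w\to\infty$,
\[
\P\bigl[X_0=1\mid\X_{<0}\vee\X_{[w,6w]}\bigr]\longrightarrow\P[X_0=1\mid\X_{<0}]\quad\mbox{in }L^2 .
\]
\end{lemma}

Proof: Let $W=X_{[w,7w)}$. For $0\le j<w$ the block $W$ contains $X_{[w+j,6w+j]}$. By stationarity and the chain rule,
\begin{align*}
w\,H\bigl(X_0\mid\X_{<0}\vee\X_{[w,6w]}\bigr)
&\ge\sum_{j=0}^{w-1}H(X_j\mid\X_{<j},W)\\
&=H(X_{[0,7w)}\mid\X_{<0})-H(W\mid\X_{<0})\ \ge\ 7wh-H_{6w}.
\end{align*}
So the window lowers the conditional entropy of $X_0$ by at most $H_{6w}/w-6h$, which tends to zero. This decrease is the expected relative entropy between the two conditional laws. Pinsker's inequality gives the result. \done

Proof of Theorem \ref{t:polar}: Put $D=\{\beta>0\}$. Let $\xi$ be the eventual value of $\xi_k$ on $D$, and zero elsewhere. It is $\X_{\le0}$-measurable. Given $\epsilon>0$, we can therefore choose $M$ and an $\X_{[-M,0]}$-measurable digit $\xi'$ with $\P[\xi'\ne\xi]<\epsilon$.

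Let $k$ be a large open level, and write $L=L_k$, $w=3^{k-1}$ and
\[
\mathcal H=\X_{<-L}\vee\X_{[w-L,\,6w-L]}.
\]
By \eqref{gap}, and since $3w\le L\le6w$, the window here contains $[-s_k,0]$ and $[-M,0]$. Now
\[
X_{-L}\oplus\xi_{k+1}=B^k_0\oplus\bigl(B^k_{-L}\oplus X_{-L}\bigr)\oplus g_{k+1}.
\]
The first term on the right depends on $X_{[-s_k,0]}$, and the other two are $\X_{<-L}$-measurable. Hence $X_{-L}\oplus\xi_{k+1}\oplus\xi'$ is an $\mathcal H$-measurable guess for $X_{-L}$. The probability that $D$ occurs and this guess is wrong is at most $\epsilon+o(1)$. Since $D\in\T\subset\mathcal H$, we obtain
\[
\E\bigl[1_D\min\{\pi,1-\pi\}\bigr]\le\epsilon+o(1),\qquad \pi=\P[X_{-L}=1\mid\mathcal H].
\]
By Lemma \ref{l:window}, the minimum differs from $(1-\beta_0\circ T^{-L})/2$ by $o(1)$ in $L^2$. As $\epsilon$ is arbitrary, we have proved the case $j=0$ of
\begin{equation}\label{key}
\E\bigl[1_D\,(1-\beta_j\circ T^{-L_k})\bigr]\to0\quad\mbox{as $k\to\infty$ through open levels.}
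\end{equation}
Restarting at level $j$ proves \eqref{key} for every fixed $j$. Since $\beta_j\to\beta$ in $L^1$, it also holds with $\beta$ in place of $\beta_j$. But
\[
\E\bigl[1_D\,(1-\beta\circ T^{-L_k})\bigr]\ge\P[D]-\E\beta ,
\]
and $\beta\le1_D$. Thus $\beta=1_D$, and \eqref{rigid} follows.

If $T$ is mixing, \eqref{rigid} gives $\P[D]=\P[D]^2$, while $I(X)>0$ and monotonicity exclude $\P[D]=1$. In the second case $\beta_0<1$ almost surely, so $\P[D]=0$ by Lemma \ref{l:mono}. \done

Total ergodicity does not by itself rule out \eqref{rigid} for a non-trivial event. To prove Theorem \ref{t:main} we must use many levels together, and we do so through linear algebra.

Fix an element $\tau\ne0,1$ of the field $\mathbb F_4$, and let
\[
V_n=\mathbb F_4[x]/(x^n-\tau),
\]
with basis $1,x,\ldots,x^{n-1}$ indexed by $\Z/n\Z$. For a polynomial $G$ and sets $A,C\subset\Z/n\Z$, take the matrix of multiplication by $G$ on $V_n$. Let $\rk_n(G;A,C)$ be the rank of its submatrix with columns in $A$ and rows in $C$.

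\begin{lemma}\label{l:rank}
Let $m\ge1$, $n=2\cdot3^m$ and $G=\prod_{j<m}(1+x^{\ell_j3^j})$, where $\ell_j\in\{1,2\}$ and $\ell_{m-1}=1$. Then every $A\subset\Z/n\Z$ satisfies
\[
\rk_n(G;A,A^c)\ge c\,\frac{|A|\,|A^c|}{n},\qquad c=\frac1{4050}.
\]
\end{lemma}

The important point is that $c$ does not depend on $m$. The proof is in Appendix~1.

\medskip
Proof of Theorem \ref{t:main}: All lags are now 1 or 2. Let $D$ be the event of Theorem \ref{t:polar}, and put $\alpha=1-\P[D]\ge2I(X)>0$. Every power $T^{2\cdot3^k}$ is ergodic, and hence so is $T^{3^k}$. Indeed, otherwise the group of eigenvalues of $T$ would contain an element of order 2 or 3.

It is sufficient to prove that
\begin{equation}\label{goal}
c\,\alpha(1-\alpha)\le4\bigl(\alpha-h(X)\bigr).
\end{equation}
For restarting at level $j$ preserves both the hypotheses and $\alpha$, so \eqref{goal} then holds with $h(U_jX)$ in place of $h(X)$. Since $h(U_jX)\ge2I_j\to\alpha$, this forces $\alpha=1$.

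Let $\Delta=\{n\in\Z:T^n\omega\in D\}$ be the random set of certain positions, and let $\Phi$ be its complement. Both sets are $\T$-measurable. Put $Z^k_n=B^k_n1_{\{n\in\Delta\}}$.

\medskip
{\bf Step 1. The certain digits carry little entropy.} Let $k$ be open, $w=3^{k-1}$ and $J=[-s_k,w)$. The block $Z=Z^k_{[0,w)}$ is measurable with respect to $\X_J\vee\T$. On the other hand, $\xi_{k+1}=0$ on $D$ by Lemma \ref{l:mono}. Therefore
\[
Z^k_0=1_D\,(B^k_{-L_k}\oplus g_{k+1}),
\]
which is $\X_{\le-L_k}$-measurable. By \eqref{gap}, the whole block $Z$ is $\X_{<-s_k}$-measurable. Hence
\[
H(Z\mid\T)=H(X_J\mid\T)-H(X_J\mid Z,\T)\le H_{|J|}-|J|h=:\eta_kw .
\]
As $w\le|J|\le4w$, we have $\eta_k\to0$. By stationarity and subadditivity,
\begin{equation}\label{low}
H(Z^k_{[0,n)}\mid\T)\le\eta_kn\quad\mbox{whenever $3^{k-1}$ divides $n$.}
\end{equation}

\medskip
{\bf Step 2. An upper bound for a rank.} Put $\lambda=1$ if the lag 1 occurs infinitely often, and $\lambda=2$ otherwise. Fix an open level $k$, so large that $\lambda$ divides $\ell_j$ for all $j\ge k$. Let $K>k$ run through the infinitely many levels with $\ell_{K-1}=\lambda$. Each such $K$ is open. Write
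\[
Q=Q_K/Q_k=\sum_iq_ix^i,\qquad N=2\lambda3^K .
\]
Then $B^K=QB^k$ and $\deg Q<N$, and $N$ equals $L_K$ or $2L_K$. Let $\rho$ be the rank mod 2 of the random matrix
\begin{equation}\label{matrix}
(q_{u-v}),\qquad u\in\Delta\cap[0,2N),\quad v\in\Phi\cap[0,2N).
\end{equation}

Suppose that we know $\X_{<0}$, $Z^k_{[0,2N)}$ and $Z^K_{[0,2N)}$. Then we know $\Delta$, and we know $B^k_v$ for $v<0$ and for $v\in\Delta\cap[0,2N)$. The equations $B^K_u=\sum_vq_{u-v}B^k_v$, for $u\in\Delta\cap[0,2N)$, form a linear system with matrix \eqref{matrix} for the remaining digits of $B^k_{[0,2N)}$. It has $2^{|\Phi\cap[0,2N)|-\rho}$ solutions. Given $\X_{<0}$, the block $B^k_{[0,2N)}$ determines $X_{[0,2N)}$. Using \eqref{low} at both levels, we find
\[
2Nh=H(X_{[0,2N)}\mid\X_{<0})\le2N(\eta_k+\eta_K)+2N\alpha-\E\rho .
\]

Multiplication by $Q$ on $V_N$ has matrix $(q_{u-v}+\tau q_{u+N-v})_{0\le u,v<N}$. Put
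\[
\rho'=\rk_N\bigl(Q;\Phi\cap[0,N),\Delta\cap[0,N)\bigr).
\]
On those rows $u\in\Delta$ for which also $u+N\in\Delta$, the submatrix in question is a linear combination of two submatrices of \eqref{matrix}. Extending the field does not change ranks, so
\[
\rho'\le2\rho+\#\{0\le u<N:u\in\Delta,\ u+N\notin\Delta\}.
\]
Combining these estimates gives
\begin{equation}\label{upper}
\frac{\E\rho'}{N}\le4(\alpha-h+\eta_k+\eta_K)+\P[D\,\triangle\,T^ND].
\end{equation}
By \eqref{rigid}, the last term tends to zero as $K\to\infty$.

\medskip
{\bf Step 3. A lower bound for the same rank.} Put $d=\lambda3^k$, $m=K-k$ and $y=x^d$. Then
\[
N=2\cdot3^md,\qquad Q=\prod_{j<m}\bigl(1+y^{(\ell_{k+j}/\lambda)3^j}\bigr),\qquad \ell_{K-1}/\lambda=1 .
\]
Multiplication by $Q$ acts separately on the $d$ residue classes of exponents mod $d$, and on each class it has the form required in Lemma \ref{l:rank}. If $\phi_r$ is the proportion of the class $r$ in $[0,N)$ which belongs to $\Phi$, then
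\[
\frac{\rho'}N\ge\frac cd\sum_{r=0}^{d-1}\phi_r(1-\phi_r).
\]
Since $T^d$ is ergodic, $\phi_r\to\alpha$ almost surely as $K\to\infty$. Together with \eqref{upper}, this gives $c\,\alpha(1-\alpha)\le4(\alpha-h+\eta_k)$. Letting $k\to\infty$ through open levels proves \eqref{goal}, and hence the theorem. \done

\subsection{Individual sequences}

Let $\fs$ be the class of finite state predictors and $\comp$ the class of computable predictors. On sequences, $T$ denotes deletion of the first digit. A sequence is \emph{generic} for $X$ if every word occurs in it with limiting frequency equal to its probability.

\begin{theorem}\label{t:generic}
Let $X$ be as in Theorem \ref{t:main}. Then
\[
I(S^{\nu_k}\cdots S^{\nu_1}a;\F)\to\frac12\quad\mbox{for all }\nu_1,\nu_2,\ldots\in\{1,2\}
\]
in each of the following cases:
\begin{itemize}
\item $\F=\fs$, and $a$ is any sequence generic for $X$;
\item $\F$ is a countable class containing $\fs$, and $a$ is almost any realisation of $X$.
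\end{itemize}
\end{theorem}

There is also a statement in which no process appears. As in \cite{MPR}, let $f_*a$ be the subsequence of those digits $a_i$ for which $(fa)_i=1$. The following is a frequency version of the condition of Santha and Vazirani \cite{SV}.

\begin{definition}
A sequence $a$ is $\F$-uncertain if there is a $p>0$ such that both digits have lower frequency at least $p$ in every infinite subsequence $f_*a$ with $f\in\F$.
\end{definition}

\begin{theorem}\label{t:classes}
If $a$ is $\fs$-uncertain, then for every itinerary with infinitely many summations
\[
\frac1{3^k}\sum_{r=0}^{3^k-1}I(U_kT^ra;\fs)\longrightarrow\frac12 .
\]
In contrast, for every $0<p<1/2$ there is an $\comp$-uncertain sequence $a$ with
\[
I\bigl((S^2)^kT^ra;\comp\bigr)=p\quad\mbox{for all }k,r\ge0 .
\]
\end{theorem}

Both theorems are proved in Appendix 2. The classes $\fs$ and $\comp$ satisfy the axioms of \cite{MPR}, so the limit law in Theorem \ref{t:classes} cannot be deduced from those axioms. A Turing machine can sustain for ever the cancellation which produces the finite delays of Section \ref{s:ex}.

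\section{Appendix 1: Proof of Lemma \ref{l:rank}}

We split the matrix according to residues mod 3 and follow a randomly chosen piece. The sets change by unions and intersections, much as erasure patterns do in a polar code \cite{A}. Each splitting leaves an extra factor $R_\kappa$ on some pieces. We let this factor act on the rows and the next factor of $G$ on the columns, so that extra factors never accumulate.

\medskip
{\bf Splitting a set.} Let 6 divide $n$, let $\ell\in\{1,2\}$ and let $A\subset\Z/n\Z$. Form the graph on $\Z/n\Z$ with edges $\{u,u+\ell\}$, $u\in A$. Its components are isolated vertices, cycles and paths. By a \emph{path} we mean a component with at least one edge which is not a cycle. A path is \emph{long} if it has at least two edges. The three classes mod 3 recur cyclically along every component, so a long path meets all three.

Choose an order of the three classes. For each class $r$, let $A_r$ consist of the following vertices $v$ of that class:
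\begin{itemize}
\item if $r$ is first, those which are not isolated;
\item if $r$ is in the middle, those whose component meets the last class;
\item if $r$ is last, those for which $v,v+\ell,v+2\ell\in A$.
\end{itemize}
Together these sets contain all vertices of each cycle, and all but one vertex of each path. A cycle with $e$ edges contributes $e/3$ vertices to $A_r$, and a path with $e$ edges contributes between $(e-4)/3$ and $(e+3)/3$. The number of paths is $b_\ell(A)=|A\setminus(A+\ell)|$. Hence
\begin{equation}\label{count}
\sum_r|A_r|=|A|,\qquad\bigl|3|A_r|-|A|\bigr|\le4b_\ell(A).
\end{equation}

Given another set $C$ and $\kappa\in\{1,2\}$, define $C_r$ by the same rule, with $-\kappa$ in place of $\ell$ and with the order of the classes reversed. If $\kappa=0$, let $C_r$ be the part of $C$ in class $r$. In both cases $\sum_r|C_r|=|C|$. We identify class $r$ with $\Z/(n/3)\Z$ by $r+3i\mapsto i$.

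\medskip
{\bf Splitting the rank.} Let $\kappa_r$ be $\kappa$, $0$ or $\ell$ according as $r$ is first, in the middle or last in the chosen order. We claim that, for every polynomial $F$,
\begin{equation}\label{split}
\rk_n\bigl(R_\kappa(x)F(x^3)R_\ell(x);A,C\bigr)\ge\sum_r\rk_{n/3}(R_{\kappa_r}F;A_r,C_r).
\end{equation}
The left side is the rank of the pairing $(\varphi,f)\mapsto\varphi(F(x^3)f)$. Here $f$ ranges over the span of the columns $x^u+x^{u+\ell}$, $u\in A$, and $\varphi$ over the span of the rows of $R_\kappa$ indexed by $C$.

Adding columns along a component gives, for each $v\in A_r$, a vector $f_v$ in the column span. If $r$ is first or in the middle, $f_v$ is $x^v$ plus a multiple of a monomial in a later class. If $r$ is last, $f_v=x^v(1+x^{3\ell})$.

In the same way, each $v\in C_r$ gives a functional $\varphi_v$ in the row span. If $r$ is last or in the middle, $\varphi_v$ is the coordinate at $v$ plus a multiple, possibly zero, of a coordinate in an earlier class. If $r$ is first, $\varphi_v$ is row $v$ of $R_\kappa(x^3)$. For $\kappa\ne0$ this last assertion follows from $1+x^{3\kappa}=(1+x^\kappa+x^{2\kappa})(1+x^\kappa)$.

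Multiplication by $F(x^3)$ preserves the classes. Thus $\varphi_{v'}(F(x^3)f_v)=0$ whenever the class of $v'$ precedes that of $v$. The matrix of these pairings is block triangular, and its diagonal blocks have the ranks on the right of \eqref{split}. This proves the claim.

\medskip
{\bf A random descent.} Start with $A^0=A$, $C^0=A^c$ and $\kappa(0)=0$. At stage $j$ we have subsets $A^j,C^j$ of $\Z/n_j\Z$, where $n_j=2\cdot3^{m-j}$, and a lag $\kappa(j)$. Put
\[
\rho_j=\frac1{n_j}\rk_{n_j}\Bigl(R_{\kappa(j)}(x)\prod_{i=j}^{m-1}R_{\ell_i}(x^{3^{i-j}});A^j,C^j\Bigr).
\]
For $j<m$, choose an order of the classes and a class $r$, uniformly and independently. Split with $\ell=\ell_j$ and $\kappa=\kappa(j)$, and take $A^j_r$, $C^j_r$, $\kappa_r$ as the next state. By \eqref{split} and \eqref{count}, $\rho_j$ is a supermartingale, while
\[
\alpha_j=\frac{|A^j|}{n_j},\qquad z_j=\frac{|A^j|+|C^j|}{n_j}-1
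\]
are martingales, with $z_0=0$ and $|z_j|\le1$.

Since $\tau\ne1$, the elements $R_0$, $R_1$ and $R_2=R_1^2$ are invertible in $V_2$. Deleting a row or column lowers a rank by at most one, so $\rho_m\ge\max\{z_m,0\}$. Writing $w_j=\E(z_{j+1}-z_j)^2$, we obtain
\begin{equation}\label{var}
\rho_0\ge\tfrac12\E|z_m|\ge\tfrac12\E z_m^2=\tfrac12\sum_{j<m}w_j .
\end{equation}

For $j<m$, let $t_j=b_{\ell_j}(A^j)/n_j$. By \eqref{count}, $|\alpha_{j+1}-\alpha_j|\le4t_j$. At stage $m-1$ the modulus is 6 and the lag is 1. Either $A^{m-1}$ is empty or full, in which case $\alpha_m\in\{0,1\}$, or else $t_{m-1}\ge1/6$. In both cases $\alpha_m(1-\alpha_m)\le9t_{m-1}^2$. Therefore
\begin{equation}\label{paths}
\alpha_0(1-\alpha_0)=\sum_{j<m}\E(\alpha_{j+1}-\alpha_j)^2+\E\bigl[\alpha_m(1-\alpha_m)\bigr]\le25\sum_{j<m}\E t_j^2 .
\end{equation}
It remains to bound the last sum by $\sum w_j$.

\medskip
{\bf Paths force variance.} Condition on the state at stage $j$ and on the class $r$. There are four cases: $r$ is first, with probability $1/3$; $r$ is in the middle in one of two orders, each with probability $1/6$; or $r$ is last, with probability $1/3$. Denote the resulting sets $A^{j+1}$ by $A^{\rm f},A',A'',A^{\rm l}$, and the resulting values of $\delta=z_{j+1}-z_j$ by $\delta^{\rm f},\delta',\delta'',\delta^{\rm l}$. Let $\Lambda_j$ be the number of long paths of $A^j$. The splitting rule gives
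\begin{equation}\label{sets}
A^{\rm f}=A'\cup A'',\qquad A^{\rm l}\subset A'\cap A'',\qquad|A'\cap A''|-|A^{\rm l}|=\Lambda_j .
\end{equation}
Indeed, $A'\cap A''$ consists of the vertices of class $r$ on cycles and long paths, and $A^{\rm l}$ omits the final such vertex of each long path.

It follows that $|A'|+|A''|-|A^{\rm f}|-|A^{\rm l}|=\Lambda_j$. The corresponding expression for $C^j$ is non-negative for the same reason when $\kappa(j)\ne0$, and is zero when $\kappa(j)=0$. Hence
\[
\delta'+\delta''-\delta^{\rm f}-\delta^{\rm l}\ge3\Lambda_j/n_j .
\]
By the Cauchy--Schwarz inequality, the square of the left side is at most $6+6+3+3=18$ times the conditional mean of $\delta^2$. So
\begin{equation}\label{long}
\E(\Lambda_j/n_j)^2\le2w_j .
\end{equation}

Suppose next that $\kappa(j)=0$. Then $C^{j+1}$ does not depend on the order, and $\delta^{\rm f}-\delta^{\rm l}$ is $3/n_j$ times the number of paths meeting class $r$. Each path meets at least two classes, so the average of this difference over $r$ is at least $2t_j$. Its square is at most 6 times the conditional mean of $\delta^2$. So
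\begin{equation}\label{clean}
\E\bigl[t_j^2\,1_{\{\kappa(j)=0\}}\bigr]\le\tfrac32w_j .
\end{equation}

Finally, let $j+1<m$ and $b=b_{\ell_{j+1}}$. The value of $b$ on a union or intersection of two sets is at most the sum of its values on them. Deleting a point increases $b$ by at most one. By \eqref{sets}, in all four cases
\[
t_{j+1}\le t'+t''+3\Lambda_j/n_j,\qquad t'=\frac{b(A')}{n_{j+1}},\quad t''=\frac{b(A'')}{n_{j+1}}.
\]
Each middle case has probability $1/6$ and leads to $\kappa(j+1)=0$. Thus \eqref{clean} gives
\[
\E\bigl[(t')^2+(t'')^2\bigr]\le6\,\E\bigl[t_{j+1}^2\,1_{\{\kappa(j+1)=0\}}\bigr]\le9w_{j+1}.
\]
Using \eqref{long}, we conclude that $\E t_{j+1}^2\le27w_{j+1}+54w_j$. Also $t_0^2\le\frac32w_0$ by \eqref{clean}. Hence $\sum_{j<m}\E t_j^2\le81\sum_{j<m}w_j$. With \eqref{var} and \eqref{paths}, this yields
\[
\alpha_0(1-\alpha_0)\le25\cdot81\cdot2\rho_0=4050\,\rho_0,
\]
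which is the required inequality. \done

\section{Appendix 2: Proofs for individual sequences}

We use the following inequality of Feder, Merhav and Gutman \cite{FMG}. On any word of length $n$, the least error frequency of a predictor using only the last $q$ digits exceeds that of the best automaton with $s$ states by at most
\[
\sqrt{\frac{\ln s}{2(q+1)}}+O(q/n).
\]
The last term accounts for the first $q$ digits.

Call a stationary process $Y$ a \emph{limit} of $a$ if the word frequencies in some sequence of longer and longer prefixes of $a$ converge to the probabilities of $Y$. Letting $n\to\infty$ along these prefixes, then $q\to\infty$, and then $s\to\infty$, gives
\begin{equation}\label{limit}
I(a;\fs)\ge I(Y).
\end{equation}
If $a$ is generic for $Y$, then equality holds, since predictors using the last $q$ digits are finite state.

\medskip
Proof of Theorem \ref{t:generic}: Let $\mu$ be the law of $(X_n)_{n\ge0}$, and let $a$ be generic. Every limit of the empirical measures of the points $T^{3^ki}a$ is invariant under $T^{3^k}$ and bounded by $3^k\mu$. By ergodicity it equals $\mu$. Hence $U_ka$ is generic for $U_kX$, and $I(U_ka;\fs)=I(U_kX)$. Theorem \ref{t:main} gives the first case.

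For the second, almost every realisation is generic, so $I(U_ka;\F)\le I(U_kX)$. Let $Y=U_kX$ and $\pi_i=\P[Y_i=1\mid Y_{i-1},Y_{i-2},\ldots]$. Given this past, any predictor errs at position $i$ with probability at least $\min\{\pi_i,1-\pi_i\}$. By the strong law for bounded martingale differences and the ergodic theorem, its lower error frequency is almost surely at least $I(Y)$. There are countably many predictors and finite compositions $U_k$. So almost surely $I(U_ka;\F)=I(U_kX)$ for all of them. \done

Proof of Theorem \ref{t:classes}: Let $a$ be $\fs$-uncertain, and let $X$ be a limit of $a$ along prefixes of lengths $n_j$. For each word, an automaton can select the digits following its occurrences. Thus the conditional probability of $X_0=1$, given any finite past of positive probability, lies in $[p,1-p]$. By martingale convergence the same holds given $\X_{<0}$. Theorem \ref{t:polar} shows that $I(U_kX)\to1/2$.

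Fix $k$. After passing to a subsequence, each $U_kT^ra$ with $0\le r<3^k$ has a limit $Y^r$ along prefixes of lengths $\lfloor n_j/3^k\rfloor$. Choose $r$ uniformly, and then draw a process $Y$ with the law of $Y^r$. Since $T^iU_kT^r=U_kT^{3^ki+r}$, the process $Y$ has the law of $U_kX$.

Conditioning on $r$ lowers each block entropy of $Y$ by at most $\log_23^k$, so it does not change the entropy per digit. Hence $Y_0$ and $r$ are conditionally independent given the past of $Y$. With \eqref{limit}, this gives
\[
I(U_kX)=\frac1{3^k}\sum_rI(Y^r)\le\frac1{3^k}\sum_rI(U_kT^ra;\fs)\le\frac12 ,
\]
which proves the first assertion.

For the second, identify sequences with power series mod 2, and take the itinerary $S^2,S^2,\ldots$ Let $\zeta_0,\zeta_1,\ldots$ be independent digits with $\P[\zeta_n=1]=p$, and put
\[
Q_\infty(x)=\prod_{j\ge0}(1+x^{3^j}),\qquad a=Q_\infty^{-1}\zeta .
\]
Given the preceding digits, $a_n$ equals 1 with probability $p$ or $1-p$. The strong law for martingale differences, applied to each computable selection, shows that $a$ is almost surely $\comp$-uncertain.

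The series $b=Q_ka$ satisfies $Q_\infty(x^{3^k})\,b=\zeta$. For $0\le v<3^k$, the sequence $u_i=b_{3^ki+v}$ therefore satisfies
\[
(Q_\infty u)_i=\zeta_{3^ki+v}.
\]
So $u_i$ is a computable function of $u_0,\ldots,u_{i-1}$ plus an independent digit which equals 1 with probability $p$. Almost surely, predicting this function gives error frequency $p$, and by the strong law no computable predictor has a smaller lower error frequency. Thus $I(u;\comp)=p$. The same holds after deleting finitely many initial digits, which can be stored in the program. By \eqref{stream}, each of the countably many sequences $(S^2)^kT^ra$ is of this form. \done

\end{document}
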